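# Implicit Symmetry and Extrapolation: Global Convergence Guarantees for Overparameterized Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks trained on short sequences often predict well on much longer ones, even when they have enough states to fit the training data in ways that do not extrapolate. For linear recurrent networks and symmetric teachers, the existing explanation assumes that the initialization is exactly balanced and that training reaches zero loss. In this paper, we remove both assumptions. We study gradient descent from small Gaussian initialization, with a stability penalty that vanishes on a spectral norm ball containing the teacher. For every stable symmetric teacher of order $r$, every student dimension $d\ge r$, and every training length $k\ge 2r+1$, we prove that with high probability the iterates converge to a global minimizer. Its prediction error over all sequence lengths is polynomially small in the scale of initialization. The result holds for finite training sets and, with early stopping, for noisy labels. Without any penalty, we prove convergence and extrapolation for odd $k$ and $d>k/2$, provided that the transition matrix stays bounded. The proofs rest on a sign property of the residual at balanced critical points. It implies that every suboptimal one is a strict saddle whose unstable directions are all balanced.

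## 1 Introduction

Sequence models are routinely evaluated on inputs longer than those seen in training. Success at this task cannot be explained by the training objective alone. A recurrent network with more states than the training length can fit all short sequences and still behave arbitrarily on the next length. When such a network extrapolates, the training algorithm must have selected a special minimizer.

The basic model for this question is a linear recurrent network with transition matrix $A$, input vector $b$, and output vector $c$. Call it *balanced* if $A=A^T$ and $b=c$. Cohen-Karlik, Menuhin-Gruman, Giryes, Cohen and Globerson [1] observed that the impulse response of a balanced network is the moment sequence of a nonnegative measure. Hence a balanced student that matches $2r+1$ coefficients of a balanced teacher of order $r$ matches all of them. Gradient flow preserves balancedness, so it extrapolates if it starts exactly balanced and converges to zero loss.

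This leaves two questions open. Does training converge, despite the nonconvexity of the loss? And does the argument survive a standard small random initialization, which is as far from balanced as it is from zero? For the second question, [1] shows that with probability at least $3/4$ the flow is relatively close to balanced at some moment. Extrapolation requires balancedness at the end of training.

The usual conservation law does not supply this. Gradient flow preserves $AA^T-A^TA+bb^T-cc^T$. But this matrix vanishes whenever $A$ is diagonal and $c_i=\pm b_i$, with arbitrary signs, and such networks can fit the data without extrapolating. Moreover, from an initialization of size $\alpha$, the trajectory can spend order $\log(1/\alpha)$ steps near each of several saddle points. One unstable unbalanced direction at one of these saddles could create an imbalance of order one.

We show that no such direction exists. Encode the residual as a polynomial. At a suboptimal balanced critical point, this polynomial has double zeros at the poles of the student. We prove that the remaining factor is positive on the whole admissible range of eigenvalues. This has two consequences: (1) the point is a strict saddle, and (2) its Hessian is positive semidefinite on the unbalanced directions. We use the first to bound the duration of training and the second to bound the growth of the imbalance. Together they give convergence and extrapolation, with no separation or genericity condition on the teacher.

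## 2 Problem Formulation

A linear recurrent network with parameters $\theta=(A,b,c)\in\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^d$ updates its state by $s_t=As_{t-1}+bx_t$ from $s_0=0$ and outputs $c^Ts_t$. It is described by its impulse response
$$h_j(\theta)=c^TA^jb,\qquad j\ge0 .$$
We write $h(\theta)=(h_0,\dots,h_{k-1})$. If $x\in\mathbb R^k$ lists an input sequence from the most recent entry to the oldest, the final output is $\langle h(\theta),x\rangle$.

As in [1], the teacher is balanced. Equivalently,
$$h_j^\star=\int x^j\,d\mu_\star(x),\qquad \mu_\star=\sum_{i=1}^r w_i^\star\delta_{\lambda_i},$$
with $r\ge1$, distinct real poles $\lambda_i$, and weights $w_i^\star>0$. We call this a *symmetric teacher of order $r$*.

We observe $N$ sequences $x_n\in\mathbb R^k$ with labels $y_n$, and set $\Gamma=\frac1N\sum_nx_nx_n^T$. When $\Gamma$ is invertible, half the mean squared training error equals, up to an additive constant,
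$$L(\theta)=\tfrac12\Delta(\theta)^T\Gamma\Delta(\theta),\qquad \Delta(\theta)=h^\star+\xi-h(\theta).$$
Here $h^\star+\xi$ is the least squares estimate of the first $k$ coefficients. Noiseless labels give $\xi=0$. The population loss of [1] corresponds to $\xi=0$ and $\Gamma=I$.

To keep the recurrence stable, we penalize singular values above a level $\rho$:
$$F(\theta)=L(\theta)+P(A),\qquad P(A)=\beta\sum_{i=1}^d\big(\sigma_i(A)^2-\rho^2\big)_+^3 .$$
Taking $\beta=0$ gives unpenalized training. We run gradient descent,
$$\theta_{t+1}=\Phi(\theta_t):=\theta_t-\eta\nabla F(\theta_t),$$
where $\theta_0$ has independent $\mathcal N(0,\alpha^2)$ entries.

All results also hold in the model of [1], where $A$ is symmetric and parameterized by its upper triangle while $b$ and $c$ are free. The proofs are the same. They use only that the parameter space contains all balanced networks and that $(A,b,c)\mapsto(A^T,c,b)$ is an isometry of it.

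### Notation

We use $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector or parameter tuple. Polynomials of degree less than $k$ are identified with their coefficient vectors in $\mathbb R^k$. We set $q_\star(x)=\prod_i(x-\lambda_i)$ and $F_{\max}=L(0)+1$. Unless stated otherwise, constants $C$ and those hidden in $\lesssim$ may depend on the problem and on $\eta$. They never depend on $\alpha$, the iteration, or the lag $j$.

## 3 Main results

We need two definitions. The first measures performance on all sequence lengths at once.

**Definition 3.1 (Extrapolation error).** We set $\operatorname{Err}(\theta)=\sum_{j\ge0}|h_j(\theta)-h^\star_j|$.

This is the worst prediction error over inputs of arbitrary length with entries in $[-1,1]$.

**Definition 3.2 (Isometric inputs).** The training inputs are *$\delta$-isometric* if $\|\Gamma-I\|\le\delta$.

Standard Gaussian inputs have this property with high probability once $N$ exceeds a constant multiple of $k/\delta^2$.

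**Theorem 3.3.** *Consider a symmetric teacher of order $r$ with $\max_i|\lambda_i|<\rho<1$, and noiseless labels. Let $k\ge2r+1$ and $d\ge r$. Set $R=(1+\rho)/2$ and assume*
$$\beta\ge F_{\max}/(R^2-\rho^2)^3.\tag{1}$$
*Assume that the inputs are $\delta$-isometric, where $\delta>0$ is a sufficiently small constant depending only on $k$ and $\rho$.*

*Then there is $\eta_0>0$ such that for every $\eta\in(0,\eta_0]$ there are $C,\gamma,\alpha_0>0$ with the following property. For $\alpha\le\alpha_0$, with probability at least $1-C\alpha$:*

1. *The iterates converge to a point with $F=0$, and $\|A_t\|\le R$ for all $t$.*
2. *For all $t$, we have $\|A_t-A_t^T\|_F+\|b_t-c_t\|\le C\alpha^\gamma$.*
3. *With $T=\lceil C\log(1/\alpha)\rceil$, for all $t\ge1$,*
$$\operatorname{Err}(\theta_{T+t})\le C\left(\frac1t+\alpha^\gamma\right).$$

We discuss the assumptions and give two variants.

**Overparameterization:** The training length and the number of sequences do not depend on $d$. The penalty does not identify the teacher. Indeed, for $d>k$, take $A$ diagonal with distinct entries in $[-\rho,\rho]$ and $b=(1,\dots,1)$. Solving a Vandermonde system for $c$ gives a point with $F=0$ and any prescribed value of $h_k$. Thus the selection in Theorem 3.3 is made by the small initialization.

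**Training length:** For $k<2r$, distinct teachers of order $r$ produce identical labels. Our requirement is therefore within one of what any method needs.

**Training without a penalty:** The penalty serves to confine the spectrum. Without it, the conclusions hold for runs that stay confined. For odd $k$, any finite bound suffices, and the teacher may be unstable.

**Theorem 3.4.** *Let $\beta=0$, $\xi=0$, $k\ge2r+1$, and $\max_i|\lambda_i|<R<\bar R$. Assume one of the following:*

- *$R<1$ and $d\ge r$;*
- *$k$ is odd and $d>k/2$.*

*Let the inputs be $\delta$-isometric for a sufficiently small $\delta=\delta(k,R)>0$. Then, with the same quantifiers on $\eta$ and $\alpha$ as above, the following holds with probability at least $1-C\alpha$. If $\sup_t\|A_t\|\le R$, then statements 1 and 2 of Theorem 3.3 hold, and*
$$|h_j(\theta_{T+t})-h_j^\star|\le C\bar R^{\,j}\left(\frac1t+\alpha^\gamma\right)\qquad\text{for all } j\ge0,\ t\ge1 .$$

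**Label noise:** With early stopping, the error on all lengths is proportional to the estimation error on the training window.

**Theorem 3.5.** *Take the setting of Theorem 3.3, but let $\xi$ be arbitrary. There are constants $C_0=C_0(k,\rho)$ and $C_1=C_1(\mu_\star,\rho)$ with the following property. Fix $\varepsilon>C_0\|\xi\|$, and let $T$ be the first iteration with $\|\Delta(\theta_T)\|<\varepsilon$. For $\eta\le\eta_0$ and sufficiently small $\alpha$, with probability at least $1-C\alpha$,*
$$T\le C\log(1/\alpha)\qquad\text{and}\qquad\operatorname{Err}(\theta_T)\le C_1\varepsilon+C\alpha^{4/5}.$$

For independent Gaussian label noise of variance $\sigma^2$, the norm $\|\xi\|$ is of order $\sigma\sqrt{k/N}$.

**Limitations:** Our constants come from compactness arguments. We do not claim polynomial dependence on $d$, $k$, or the conditioning of the teacher. Theorem 3.4 is conditional: it says nothing about unpenalized runs that leave the prescribed ball. We do not treat nonsymmetric teachers or multiple inputs and outputs.

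## 4 Related work

**Extrapolation in linear recurrent networks:** Infinitely wide networks were studied in [2], and memoryless teachers in [3]. The closest work is [1], from which we take the model and the reduction to a moment problem. Its extrapolation theorem concerns unpenalized population gradient flow and assumes exact balancedness and convergence to zero loss. Its approximate version also assumes a bounded trajectory and covers a finite horizon.

Slutzky et al. [4] show, for a diagonal model, that special training sequences can destroy extrapolation even with clean labels. Qian and Pehlevan [5] study small initialization for a recall task, using a balanced ansatz and a stability clamp. Other recent work considers large learning rates [6] and margin maximization in classification [7]. We are not aware of an earlier proof of convergence and extrapolation from small, unstructured random initialization for teachers of arbitrary order.

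**Learning linear dynamical systems:** Hardt, Ma and Recht [8] prove polynomial rates for projected stochastic gradient descent in companion form. They need a condition on the characteristic polynomial, which overparameterization can relax. Spectral filtering [9] learns symmetric systems through a convex relaxation. Spectral norm constraints for recurrent networks are studied in [10]. These works do not address which interpolant is selected on a short training window.

**Small initialization and balancing:** In matrix sensing, one shows that unwanted components grow only at a slow multiplicative rate during the $O(\log(1/\alpha))$ steps needed to learn the signal [11, 12]. Soltanolkotabi, Stöger and Xie [13] combine this with a symmetrization and control of the imbalance to pass from tied to untied factors. Our first phase uses the same comparison of growth rates. Ma, Liang and Fattahi [14] give a general framework for staying near a low-dimensional region, with perturbations added to escape saddles. Our iterates are unperturbed.

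**Tools:** The double zeros of the residual are the interpolation conditions of $H_2$ model reduction [15]. For positive measures at infinite horizon, see [16]. Kernel positivity inside the unit disk is a classical result of Szegő [17, Section 11.4], and we include its short proof. The thinness of the set of points that stall near a saddle is an idea from [18]. The length estimate follows the Łojasiewicz argument of [19].

## 5 Proof of the main results

### 5.1 Outline of the proof

The argument has three steps.

1. **Symmetrization:** We split the parameters into a balanced part and an imbalance. Small loss and small imbalance together imply extrapolation.
2. **Balanced critical points:** We determine the sign of the residual polynomial and use it to compute the signs of the Hessian.
3. **Three-phase analysis:** In Phase 1 the iterates pass all saddles in $O(\log(1/\alpha))$ steps. In Phase 2 the loss decreases to a power of $\alpha$. In Phase 3 the remaining path is short. The imbalance stays polynomially small throughout.

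Proofs of the lemmas are in the appendices. We always assume $k\ge2r+1$, $\max_i|\lambda_i|<R$, and $\|\Gamma-I\|\le\delta\le1/2$. We treat two cases together.

- **Case A:** $R<1$ and $d\ge r$. Either $\beta=0$, or $\max_i|\lambda_i|<\rho<R$.
- **Case B:** $\beta=0$, $k$ is odd, and $d>k/2$.

### 5.2 Symmetrization

The function $F$ is semialgebraic. It is $C^2$, because spectral functions inherit this regularity [20]. The penalty is convex, being a sum of a convex nondecreasing function of the singular values.

The orthogonal involution $\tau(A,b,c)=(A^T,c,b)$ satisfies $F\circ\tau=F$. Its fixed space $S$ consists of the balanced networks. Write
$$\bar\theta=\tfrac12(\theta+\tau\theta)\in S,\qquad z=\tfrac12(\theta-\tau\theta)\in S^\perp .$$
Since $\tau\nabla F(\theta)=\nabla F(\tau\theta)$, the imbalance obeys the exact recursion
$$z_{t+1}=\big(I-\eta\bar H(\theta_t)\big)z_t,\qquad \bar H(\theta)=\frac12\int_{-1}^1\nabla^2F(\bar\theta+sz)\,ds.\tag{2}$$
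The operator $\bar H(\theta)$ commutes with $\tau$, so it preserves $S^\perp$.

We work in the set
$$\Omega=\{\theta:\ F(\theta)\le F_{\max},\ \|z\|\le1,\ \|A\|\le R\}.$$
It is compact, because $\|\Delta\|^2\le4F$ bounds $h_0$ and $\|b\|^2+\|c\|^2=\|b-c\|^2+2h_0$.

Let $\mathcal B$ be a closed ball centered at zero that contains all points within distance one of $\Omega$. Let $\Lambda\ge1$ bound $\|\nabla F\|$ and $\|\nabla^2F\|$ on $\mathcal B$, and set $\eta_0=1/(2\Lambda)$. For $\eta\le\eta_0$, the map $\Phi$ is injective on $\mathcal B$, and its Jacobian there has eigenvalues in $[1/2,3/2]$. Writing $F_t=F(\theta_t)$, we also have
$$F_{t+1}\le F_t-\tfrac\eta2\|\nabla F(\theta_t)\|^2\qquad\text{whenever }\theta_t\in\Omega.\tag{3}$$

Call a run *confined* if $\theta_t\in\Omega$ always implies $\|A_{t+1}\|\le R$. By (3), a confined run can leave $\Omega$ only through $\|z\|>1$. Under (1) every run is confined, since $\|A\|>R$ forces $P(A)>F_{\max}$.

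The next lemma is a quantitative form of the moment argument in [1].

**Lemma 5.1.** *Let $\bar R>R$. For $\theta\in\Omega$ and $j\ge0$,*
$$|h_j(\theta)-h_j^\star|\le\bar R^{\,j}\big(C_\star\|h(\theta)-h^\star\|+C\|z\|\big),$$
*where $C_\star$ depends only on $\mu_\star$, $R$, and $\bar R$.*

### 5.3 Balanced critical points

Let $\theta=(A,b,b)\in S$ with $\|A\|\le R$. In a suitable orthonormal basis,
$$A=\operatorname{diag}(a_1,\dots,a_d),\qquad b=(\sqrt{w_1},\dots,\sqrt{w_s},0,\dots,0),$$
where $a_1<\dots<a_s$ and $w_1,\dots,w_s>0$. The remaining eigenvalues are arbitrary in $[-R,R]$, and we put $w_i=0$ for $i>s$. The impulse response is the moment sequence of $\mu=\sum_iw_i\delta_{a_i}$. Define
$$q(x)=\prod_{i\le s}(x-a_i),\qquad p(x)=\sum_{j<k}(\Gamma\Delta)_jx^j .$$
We call $p$ the *residual polynomial*.

Call a nonzero real polynomial $f$ *admissible* if $\deg f<k$ and all its zeros lie in $[-R,R]$. In Case B we also require that $f$ is a square.

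**Lemma 5.2.** *There are $\delta>0$ and $C_0\ge1$, depending only on $k$ and $R$, such that the following holds for $\delta$-isometric inputs. Suppose $\|\Delta\|>C_0\|\xi\|$. Let $f$ be an admissible divisor of $p$ that vanishes on $\operatorname{supp}\mu$ and is nonnegative on $\operatorname{supp}\mu_\star$. Then $p/f>0$ on $[-R,R]$.*

We fix these values of $\delta$ and $C_0$. A critical point in $S$ is called a *balanced saddle* if its Hessian has a negative eigenvalue and is positive semidefinite on $S^\perp$.

**Lemma 5.3.** *Let $\theta\in S$ be a critical point of $F$ with $\|A\|\le R$. If $\|\Delta\|>C_0\|\xi\|$, then $\theta$ is a balanced saddle. If $\Delta=0$, then $F(\theta)=0$.*

### 5.4 Three-phase analysis

We use two standard facts about the $C^1$ semialgebraic function $F$. First, it has finitely many critical values [21, Chapter 9]. Second, there are $\varepsilon_0\in(0,1]$ and $\omega\in(0,1/2]$ such that, for every critical value $v$,
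$$|F(\theta)-v|^{1-\omega}\lesssim\|\nabla F(\theta)\|\qquad\text{if }\theta\in\mathcal B\text{ and }|F(\theta)-v|\le\varepsilon_0 .\tag{4}$$
This is the Łojasiewicz inequality [22], made uniform by compactness.

**Lemma 5.4.** *Let $v$ be a critical value and $\varepsilon\le\varepsilon_0$. Any stretch of consecutive iterates in $\Omega$ with values in $[v-\varepsilon,v+\varepsilon]$ has total length at most $C\varepsilon^\omega$.*

#### 5.4.1 Analysis of Phase 1

The first phase covers all passages near saddles. We do not need to know which saddles are visited, and they need not be isolated.

**Lemma 5.5.** *Let $\Omega'\subseteq\Omega$ be compact, and suppose that every critical point in $\Omega'\cap S$ is a balanced saddle. Let $T_1$ be the first iteration with $\theta_t\notin\Omega'$. For small $\alpha$, with probability at least $1-C\alpha$, we have $\theta_0\in\Omega$,*
$$T_1\le C\log(1/\alpha),\qquad\text{and}\qquad\|z_t\|\le C\alpha^{4/5}\ \text{ for } t\le T_1 .$$

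#### 5.4.2 Analysis of Phase 2

In the last two phases $\xi=0$. Near the global minimizers the imbalance can grow at a rate proportional to $\sqrt{F_t}$. An unspecified exponent in (4) does not control the sum of these rates well enough. The exponent $3/4$ makes the sum logarithmic.

**Lemma 5.6.** *There is $\varepsilon_1\in(0,1]$ such that $F(\theta)^{3/4}\lesssim\|\nabla F(\theta)\|$ for all $\theta\in S$ with $\|A\|\le R$ and $F(\theta)\le\varepsilon_1$.*

**Lemma 5.7.** *There is $\gamma_0\in(0,1/2]$ such that the following holds for small $\alpha$. Consider a confined run with $\theta_{T_1}\in\Omega$, $F_{T_1}\le\varepsilon_1/2$, and $\|z_{T_1}\|\lesssim\alpha^{4/5}$. Then there is a finite $T_2\ge T_1$ with $F_{T_2}\le\alpha^{\gamma_0}$. Moreover, for $T_1<t\le T_2$,*
$$\theta_t\in\Omega,\qquad\|z_t\|\lesssim\alpha^{7/10},\qquad\sqrt{F_t}\lesssim\frac1{t-T_1}.$$

#### 5.4.3 Analysis of Phase 3

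Once the loss is polynomially small, so is the remaining length of the path. This is why no early stopping is needed for noiseless labels.

**Lemma 5.8.** *In the setting of Lemma 5.7, put $\gamma=\gamma_0\omega$. For all $t\ge T_2$ we have $\theta_t\in\Omega$ and $\|z_t\|\lesssim\alpha^\gamma$. The iterates converge to a point with $F=0$.*

## References

[1] E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen, A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. ICLR, 2023.

[2] M. Emami, M. Sahraee-Ardakan, P. Pandit, S. Rangan, A. Fletcher. Implicit bias of linear RNNs. ICML, 2021.

[3] E. Cohen-Karlik, A. Ben David, N. Cohen, A. Globerson. On the implicit bias of gradient descent for temporal extrapolation. AISTATS, 2022.

[4] Y. Slutzky, Y. Alexander, N. Razin, N. Cohen. The implicit bias of structured state space models can be poisoned with clean labels. NeurIPS, 2025.

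[5] W. Qian, C. Pehlevan. Efficiency and robustness partition the solution space for memory in recurrent networks. arXiv:2610.04697, 2026.

[6] A. Kamber, R. Parhi. Large learning rates impair length generalization. arXiv:2611.35584, 2026.

[7] G. Katzhendler, G. Yehudai, G. Vardi. Implicit bias in state space models and linear autoregressive training. arXiv:2611.10237, 2026.

[8] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.

[9] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.

[10] J. Miller, M. Hardt. Stable recurrent models. ICLR, 2019.

[11] Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.

[12] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.

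[13] M. Soltanolkotabi, D. Stöger, C. Xie. Implicit balancing and regularization: Generalization and convergence guarantees for overparameterized asymmetric matrix sensing. COLT, 2023.

[14] J. Ma, G. Liang, S. Fattahi. Understanding the implicit regularization of gradient descent in over-parameterized models. arXiv:2505.17304, 2025.

[15] L. Meier, D. Luenberger. Approximation of linear constant systems. IEEE Trans. Automatic Control, 1967.

[16] L. Baratchart, H. Stahl, F. Wielonsky. Asymptotic uniqueness of best rational approximants of given degree to Markov functions in $L^2$ of the circle. Constructive Approximation, 2001.

[17] G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

[18] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[19] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optimization, 2005.

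[20] A. Lewis, H. Sendov. Twice differentiable spectral functions. SIAM J. Matrix Analysis and Applications, 2001.

[21] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[22] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optimization, 2007.

## A Proof of Lemma 5.1

First let $\theta\in S$ with $\|A\|\le R$, and let $\mu$ be its measure. Divide $x^j=g_j(x)+q_\star(x)^2u_j(x)$ with $\deg g_j<2r$. For $x\in[-R,R]$,
$$u_j(x)=\frac1{2\pi i}\oint_{|\zeta|=\bar R}\frac{\zeta^j\,d\zeta}{q_\star(\zeta)^2(\zeta-x)} .$$
Hence $|u_j|\lesssim\bar R^{\,j}$ on $[-R,R]$. The same bound follows for $g_j$ on this interval, and therefore for its coefficients. Since $\mu\ge0$ and $q_\star$ vanishes on $\operatorname{supp}\mu_\star$,
$$|h_j(\theta)-h_j^\star|\le\Big|\int g_j\,d(\mu-\mu_\star)\Big|+\max_{[-R,R]}|u_j|\int q_\star^2\,d(\mu-\mu_\star).$$
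Both integrands have degree at most $2r<k$. So the right side is at most $C_\star\bar R^{\,j}\|h(\theta)-h^\star\|$, with $C_\star$ as claimed.

For general $\theta\in\Omega$, apply this to $\bar\theta$, whose transition matrix $\bar A$ has norm at most $R$. We have $\|A^j-\bar A^j\|\le jR^{j-1}\|A-\bar A\|$, and $b,c$ are bounded on $\Omega$. Thus $|h_j(\theta)-h_j(\bar\theta)|\lesssim\bar R^{\,j}\|z\|$ for all $j$, which gives the claim. ∎

## B Analysis of the balanced critical points

### B.1 A positive kernel

For admissible $f$, equip the polynomials of degree at most $k-1-\deg f$ with the inner product
$$(g,g')_f=(fg)^T\Gamma^{-1}(fg').$$
Let $K_f$ be its reproducing kernel, so that $(g,K_f(\cdot,y))_f=g(y)$.

**Lemma B.1.** *There are $\delta,\kappa_-,\kappa_+>0$, depending only on $k$ and $R$, such that*
$$\kappa_-\le K_f(x,y)\le\kappa_+\qquad\text{and}\qquad\|fK_f(\cdot,y)\|\le\kappa_+$$
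*for all $\|\Gamma-I\|\le\delta$, all monic admissible $f$, and all $x,y\in[-R,R]$.*

*Proof.* Monic admissible polynomials of a given degree form a compact set, and the kernel is continuous in $(\Gamma,f,x,y)$. So it suffices to prove positivity for $\Gamma=I$. The space contains the constants, so $K_f(x,x)>0$. By continuity it is enough to exclude zeros. Suppose that $g=K_f(\cdot,x)$ vanishes at $y$. Then $y\ne x$.

*Case A.* Here $x,y\in(-1,1)$. Put
$$\tilde g(\zeta)=g(\zeta)\frac{1-y\zeta}{\zeta-y}.$$
This is a polynomial of degree at most $\deg g$. On the unit circle $|f\tilde g|=|fg|$, so Parseval's identity gives $(\tilde g,\tilde g)_f=(g,g)_f=g(x)$. By Cauchy–Schwarz,
$$|\tilde g(x)|=|(\tilde g,g)_f|\le g(x).$$
But $|1-xy|>|x-y|$ gives $|\tilde g(x)|>g(x)$, a contradiction.

*Case B.* Put $X(\zeta)=f(\zeta)(\zeta-x)$ and $m=\deg X$. Then $m$ is odd, so $n=k-m$ is even. The polynomial $Q=fg\ne0$ has degree less than $k$ and at least $m$ real zeros, counted with multiplicity. By the reproducing property, $Q$ is orthogonal to $\zeta^jX$ for $0\le j<n$.

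Let $X^*(\zeta)=\zeta^mX(1/\zeta)$, and let $m'$ be its degree. All zeros of $X^*$ are real, and $X^*(0)=1$. Hence $W=QX^*$ has at least $m+m'$ real zeros.

The coefficient of $\zeta^{m+j}$ in $W$ equals $\langle Q,\zeta^jX\rangle$. So the $n$ coefficients of degrees $m,\dots,k-1$ vanish. Some higher coefficient is nonzero, because $\deg W\ge m$. Some lower coefficient is nonzero, because otherwise $\zeta^k$ would divide $Q$.

Apply Descartes' rule of signs to $W(\zeta)$ and $W(-\zeta)$. Two consecutive nonzero terms whose exponents differ by $l$ contribute one sign change in total if $l$ is odd, and at most two if $l$ is even. The contribution is thus always at most $l$. The pair surrounding the gap has $l\ge n+1$. Since $n$ is even, it contributes at most $l-n$. Including the zeros at the origin, $W$ therefore has at most
$$\deg W-n\le k-1+m'-n=m+m'-1$$
real zeros, a contradiction. (This count is de Gua's rule.) ∎

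### B.2 Proof of Lemma 5.2

After positive rescaling, $f$ or $-f$ is monic. The kernel does not depend on this sign. Put $u=p/f$ and $I_f=\int f\,d\mu_\star\ge0$. Since $p=\Gamma\Delta$ and $f$ vanishes on $\operatorname{supp}\mu$,
$$u(y)=(u,K_f(\cdot,y))_f=\Delta^T\big(fK_f(\cdot,y)\big)=\int f(x)K_f(x,y)\,d\mu_\star(x)+\xi^T\big(fK_f(\cdot,y)\big).$$
By Lemma B.1, on $[-R,R]$ we have
$$u\ge\kappa_-I_f-\kappa_+\|\xi\|,\qquad|u|\le\kappa_+(I_f+\|\xi\|).$$
Equivalence of norms gives $\|\Delta\|\le2\|p\|\le C'\max_{[-R,R]}|u|$ with $C'=C'(k,R)$.

Set $C_0=\max\{1,\,C'\kappa_+(1+\kappa_+/\kappa_-)\}$. If $\kappa_-I_f\le\kappa_+\|\xi\|$, these bounds give $\|\Delta\|\le C_0\|\xi\|$, contrary to assumption. Hence $\kappa_-I_f>\kappa_+\|\xi\|$, and $u>0$ on $[-R,R]$. ∎

### B.3 Proof of Lemma 5.3

Put $\psi(a)=\beta(a^2-\rho^2)_+^3$. Differentiating $F$ with respect to the positive weights and the eigenvalues gives
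$$p(a_i)=0\quad(i\le s),\qquad w_ip'(a_i)=\psi'(a_i)\quad(i\le d).\tag{5}$$
If $\Delta=0$, then $p=0$, all $\psi'(a_i)$ vanish, and $F=0$. From now on assume $\|\Delta\|>C_0\|\xi\|$. In particular $p\neq0$.

**Step 1: The penalty is inactive.** Suppose $\beta>0$. By (5), $|a_i|\le\rho$ for $i>s$. Consider
$$f(x)=\prod_{i\le s,\ |a_i|\le\rho}(x-a_i)^2\prod_{i\le s,\ |a_i|>\rho}\Big(1-\frac x{a_i}\Big).$$
By (5) it divides $p$. It vanishes on $\operatorname{supp}\mu$ and is nonnegative on $[-\rho,\rho]$. Lemma 5.2 gives $p/f>0$ on $[-R,R]$.

If the second product is nonempty, let $a$ be one of its zeros of smallest modulus. All other factors of $f$ are positive at $a$. Hence $af'(a)<0$, and so $ap'(a)<0$. This contradicts (5), since $a\psi'(a)>0$.

Thus $\|A\|\le\rho$. The $C^2$ function $P$ vanishes on this closed ball, so $\nabla^2F(\theta)=\nabla^2L(\theta)$. For $\beta=0$ this equality is trivial. In every case (5) now shows that $q^2$ divides $p$, and Lemma 5.2 yields
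$$u:=p/q^2>0\quad\text{on }[-R,R].\tag{6}$$

**Step 2: Some state is unused.** We show $s<d$. In Case B this follows from $2s\le\deg p<k<2d$.

In Case A we may assume $s\ge1$. The points $a_1,\dots,a_s$ cut the line into $s+1$ open intervals. Suppose that one of them contains no pole of the teacher. According to whether it is $(-\infty,a_1)$, $(a_i,a_{i+1})$, or $(a_s,\infty)$, take
$$f=\frac{q^2}{x-a_1},\qquad f=\frac{q^2}{(x-a_i)(x-a_{i+1})},\qquad\text{or}\qquad f=\frac{q^2}{a_s-x}.$$
This polynomial satisfies the hypotheses of Lemma 5.2, so $p/f>0$ on $[-R,R]$. But $p/f$ vanishes at an endpoint of the interval, a contradiction. Each interval therefore contains a pole of the teacher, and $s+1\le r\le d$.

**Step 3: The Hessian.** Consider a direction $v=(H,g,\sigma g)$ with $H^T=\sigma H$ and $\sigma=\pm1$. The sign $\sigma=1$ describes $S$, and $\sigma=-1$ describes $S^\perp$. With $p$ held fixed and $h'$ denoting the Jacobian of $h$,
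$$\nabla^2L(\theta)[v,v]=\|\Gamma^{1/2}h'(\theta)v\|^2-\frac{d^2}{dt^2}\Big|_{t=0}(b+t\sigma g)^Tp(A+tH)(b+tg).$$
Write $p(A+tH)=\frac1{2\pi i}\oint p(\zeta)(\zeta-A-tH)^{-1}d\zeta$ over a large circle, and put $G=(\zeta-A)^{-1}$. The coefficient of $t^2$ in $(b+t\sigma g)^T(\zeta-A-tH)^{-1}(b+tg)$ is
$$\sigma g^TGg+\sigma g^TGHGb+b^TGHGg+b^TGHGHGb=\sigma\,(g+HGb)^TG\,(g+HGb).$$
The $i$-th entry of $g+HGb$ equals $\varphi_i(\zeta)/q(\zeta)$, where
$$\varphi_i(\zeta)=q(\zeta)\Big(g_i+\sum_{l\le s}\frac{H_{il}\sqrt{w_l}}{\zeta-a_l}\Big)$$
is a real polynomial. Since $p=q^2u$, the residue theorem gives
$$\nabla^2F(\theta)[v,v]=\|\Gamma^{1/2}h'(\theta)v\|^2-2\sigma\sum_{i=1}^du(a_i)\,\varphi_i(a_i)^2.\tag{7}$$
For $\sigma=-1$, this is nonnegative by (6).

For $\sigma=1$, we use the index $d>s$. If $s=0$, take $H=0$ and $g=e_d$. Otherwise take $g=0$ and
$$H_{dl}=H_{ld}=\frac1{\sqrt{w_l}\,q'(a_l)}\qquad(l\le s),$$
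with all other entries zero. In both cases $\varphi_d\equiv1$, in the second by Lagrange interpolation. The first-order coefficient $2g^TGb+b^TGHGb$ vanishes, because $Gb$ is supported on the first $s$ coordinates. Hence $h'(\theta)v=0$, and (7) is at most $-2u(a_d)<0$. ∎

## C Proofs for the three phases

### C.1 Proof of Lemma 5.4

Consider a step of the stretch, and put $G_t=\|\nabla F(\theta_t)\|$. Its length is $\eta G_t$, and we may assume $G_t>0$.

If $F_{t+1}\ge v$, then concavity, (3), and (4) give
$$(F_t-v)^\omega-(F_{t+1}-v)^\omega\ge\omega(F_t-v)^{\omega-1}\tfrac\eta2G_t^2\gtrsim\eta G_t .$$
If $F_t\le v$, we use $G_{t+1}\le\frac32G_t$ to obtain
$$(v-F_{t+1})^\omega-(v-F_t)^\omega\ge\omega(v-F_{t+1})^{\omega-1}\tfrac\eta2G_t^2\gtrsim\eta G_t .$$
Each of the two sums telescopes to at most $\varepsilon^\omega$. At most one step crosses the level $v$, and by (3) its length is at most $2\sqrt{\eta\varepsilon}\lesssim\varepsilon^\omega$. ∎

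### C.2 Proof of Lemma 5.5

Let $\mathcal C$ be the compact set of critical points in $\Omega'\cap S$. Let $D$ be the number of parameters, and put $\ell=\log(1/\alpha)\ge1$.

**Step 1: Few points stay near a saddle.** Fix $\theta^*\in\mathcal C$. Let $E_+\neq\{0\}$ be spanned by the eigenvectors of $\Phi'(\theta^*)$ with eigenvalue above one, and let $1+4\iota$ be the smallest such eigenvalue. On $E_-=E_+^\perp$, the Jacobian has norm at most one. Choose an open ball $U$ around $\theta^*$ on which $\|\Phi'-\Phi'(\theta^*)\|\le\iota$.

Suppose two points of $U$ differ by $y=y_++y_-$ with $y_\pm\in E_\pm$ and $\|y_-\|\le\|y_+\|$. Their images differ by a vector $y'$ with
$$\|y'_+\|\ge(1+2\iota)\|y_+\|\ge\|y_-'\|.$$
Now consider the points $\theta$ with $\theta,\Phi(\theta),\dots,\Phi^n(\theta)\in U$. By induction, each slice of this set parallel to $E_+$ has diameter at most $(1+2\iota)^{-n}\operatorname{diam}U$. By Fubini's theorem, its volume decays exponentially in $n$.

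Cover $\mathcal C$ by finitely many such balls. There is $R_0>0$ such that every closed ball of radius $2R_0$ centered in $\mathcal C$ lies in one of them. Let $Y_n$ be the set of $\theta$ for which $\theta,\dots,\Phi^n(\theta)$ lie in a single ball of the cover. Then $\operatorname{vol}(Y_n)\le Ce^{-n/C}$.

**Step 2: The good event.** The density of $\theta_0$ is at most $\alpha^{-D}$. On the set of initial points with $\theta_0,\dots,\theta_t\in\Omega$, the map $\Phi^t$ is injective and has Jacobian determinant at least $2^{-Dt}$. Hence
$$\mathbb P(\theta_0,\dots,\theta_t\in\Omega,\ \theta_t\in Y_n)\le C\alpha^{-D}2^{Dt}e^{-n/C}.$$
Take $n=n(t)=\lceil C_2(t+\ell)\rceil$ with $C_2$ large. These probabilities then sum over $t$ to at most $C\alpha$. By Markov's inequality, also $\mathbb P(\|\theta_0\|>\alpha^{9/10})\le C\alpha$. We exclude all these events. In particular, $\theta_0\in\Omega$ for small $\alpha$.

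**Step 3: The duration.** Let $T'$ be the first iteration with $\theta_t\notin\Omega'$ or $\|z_t\|>\alpha^{1/2}$.

Call a point of $\Omega'$ *$\chi$-flat* if $\|z\|\le\chi$ and $\|\nabla F\|\le\chi$. By compactness, any given neighborhood of $\mathcal C$ contains all $\chi$-flat points once $\chi$ is small. If $\alpha^{1/2}\le\chi$, then by (3) at most $n_\chi=\lceil2F_{\max}/(\eta\chi^2)\rceil$ iterates before $T'$ fail to be $\chi$-flat.

Choose $\varepsilon$ so that the length bound in Lemma 5.4 is at most $R_0$. Choose $\chi_1$ so that every $\chi_1$-flat point $\theta$ has an associated $\theta^*\in\mathcal C$ with
$$\|\theta-\theta^*\|\le R_0,\qquad|F(\theta)-F(\theta^*)|\le\varepsilon .$$

Let $\theta_t$ be $\chi_1$-flat with associated value $v=F(\theta^*)$, and suppose $t+n(t)<T'$. Then $F_{t+n(t)}<v-\varepsilon$. Otherwise Lemma 5.4 would keep $\theta_t,\dots,\theta_{t+n(t)}$ within $2R_0$ of $\theta^*$. This would give $\theta_t\in Y_{n(t)}$, which we excluded. Since $F_t$ is nonincreasing, no flat iterate between $t+n(t)$ and $T'$ is associated with $v$.

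Among the times before $T'$, let $t_1$ be the first $\chi_1$-flat time, and let $t_{i+1}$ be the first one at or after $t_i+n(t_i)$. Their associated values are distinct. So the number of these times is at most the number of critical values. Moreover,
$$t_1\le n_{\chi_1},\qquad t_{i+1}\le t_i+n(t_i)+n_{\chi_1}.$$
When the next flat time does not exist, the corresponding bound holds for $T'$. Iterating a bounded number of times gives $T'\le C_3\ell$.

**Step 4: The imbalance.** With $C_3$ now fixed, set $\nu=1/(10\eta C_3)$. The map $\bar H$ in (2) is continuous, and on $\mathcal C$ it is positive semidefinite on $S^\perp$. So there is $\chi_2>0$ such that $\bar H\succeq-\nu I$ on $S^\perp$ at every $\chi_2$-flat point.

By (2), a step from such a point multiplies $\|z_t\|$ by at most $1+\eta\nu$. Each of the at most $n_{\chi_2}$ other steps multiplies it by at most $3/2$. For $t\le T'$ this gives
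$$\|z_t\|\le\alpha^{9/10}(3/2)^{n_{\chi_2}}e^{\eta\nu C_3\ell}=C\alpha^{4/5}.$$
For small $\alpha$ this is below $\alpha^{1/2}$. Hence $T'=T_1$. ∎

### C.3 Proof of Lemma 5.6

**The loss.** Let $\mathcal D_j=\det(h_{i+l})_{0\le i,l<j}$ for $j\le r+1$, with $\mathcal D_0=1$. For the teacher, $\mathcal D_1,\dots,\mathcal D_r>0$ and $\mathcal D_{r+1}=0$. For small $\|\Delta\|$, the student therefore also has $\mathcal D_r>0$, so $b,Ab,\dots,A^{r-1}b$ are independent.

Orthonormalize these vectors and complete them to an orthonormal basis. This is the Lanczos process, and it gives
$$b=\sqrt{h_0}\,e_1,\qquad A=\begin{pmatrix}J&\phi\,e_rn^T\\ \phi\,ne_r^T&A'\end{pmatrix},\qquad\phi^2=\frac{\mathcal D_{r+1}\mathcal D_{r-1}}{\mathcal D_r^2}.$$
Here $J$ is an $r\times r$ tridiagonal matrix, $n$ is a unit vector, and $\|A'\|\le R$. If $d=r$, the second block is absent and $\phi=0$.

Near the teacher's moments, $x=(J,\sqrt{h_0})$ is a smooth function of $h_0,\dots,h_{2r-1}$. Its value $x^\star$ at the teacher's moments realizes the teacher. Since $2r<k$,
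$$\|x-x^\star\|+\phi^2\lesssim\|\Delta\|.$$

Hold $A'$ and $n$ fixed. Changing the sign of $\phi$ is an orthogonal change of basis that fixes $b$. Hence $h=\Psi(x,\phi^2)$ for a polynomial map $\Psi$. Its coefficients are bounded uniformly in $A'$ and $n$, and $\Psi(x^\star,0)=h^\star$. Taylor expansion at $(x,\phi^2)$ yields
$$\Delta=\partial_1\Psi\cdot(x^\star-x)-\phi^2\,\partial_2\Psi+O(\|\Delta\|^2)=h'(\theta)v+O(\|\Delta\|^2),$$
where the direction $v$ changes $x$ by $x^\star-x$ and $\phi$ by $-\phi/2$. We have $\|v\|\lesssim\|\Delta\|^{1/2}$ and, for small $\|\Delta\|$,
$$-\langle\nabla L,v\rangle=\Delta^T\Gamma h'(\theta)v\ge\|\Delta\|^2/4 .$$
Therefore
$$\|\Delta\|^{3/2}\lesssim\|\nabla L\|.\tag{8}$$
This proves the lemma when $\beta=0$.

**The penalty.** Let $\beta>0$ and $|a_i|>\rho$. Then $q_\star(a_i)^2$ is bounded away from zero, and
$$w_iq_\star(a_i)^2\le\int q_\star^2\,d(\mu-\mu_\star)\lesssim\|\Delta\|.$$
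So $|w_ip'(a_i)|\lesssim\|\Delta\|^2$. The derivative of $F$ with respect to $a_i$ is $\psi'(a_i)-w_ip'(a_i)$, and the Frobenius gradient of $P$ is $\operatorname{diag}(\psi'(a_i))$. It follows that
$$\|\nabla P\|\lesssim\|\nabla F\|+\|\Delta\|^2 .$$
Combining this with (8) and absorbing $\|\Delta\|^2$ gives $\|\Delta\|^{3/2}\lesssim\|\nabla F\|$. Hence also $\|\nabla P\|\lesssim\|\nabla F\|$. Finally, $\psi^{2/3}\lesssim|\psi'|$ and $P\le1$ give $P^{3/4}\lesssim\|\nabla P\|$. Thus $F^{3/4}\le L^{3/4}+P^{3/4}\lesssim\|\nabla F\|$. ∎

### C.4 Proof of Lemma 5.7

Suppose that $\theta_t\in\Omega$, $\|z_t\|\le\alpha^{1/2}$, and $\alpha^{1/2}\le F_t\le\varepsilon_1/2$. The gradient $\nabla F(\bar\theta_t)$ lies in $S$, so it is orthogonal to $z_t$. Hence $|F(\bar\theta_t)-F_t|\le\Lambda\alpha$, and $F(\bar\theta_t)\in[F_t/2,2F_t]$ for small $\alpha$. By Lemma 5.6,
$$\|\nabla F(\theta_t)\|\ge\|\nabla F(\bar\theta_t)\|-\Lambda\alpha^{1/2}\gtrsim F_t^{3/4},$$
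where we used $F_t^{3/4}\ge\alpha^{3/8}$.

The penalty is convex and the Gauss–Newton part of $\nabla^2L$ is positive semidefinite. So $\nabla^2F\succeq-C\|\Delta\|I$ on $\mathcal B$. On the segment between $\theta_t$ and $\tau\theta_t$ we have $\|\Delta\|\lesssim\sqrt{F_t}+\alpha^{1/2}\lesssim\sqrt{F_t}$. Thus (3) and (2) give constants $C_4,C_5$ with
$$F_{t+1}\le\Big(1-\frac{\sqrt{F_t}}{C_4}\Big)F_t,\qquad\|z_{t+1}\|\le\big(1+C_5\sqrt{F_t}\big)\|z_t\|.\tag{9}$$

Set $\gamma_0=\min\{1/2,\,1/(10C_4C_5)\}$. Let $T_2$ be the first $t\ge T_1$ with $F_t\le\alpha^{\gamma_0}$ or $\|z_t\|>\alpha^{1/2}$. The run is confined, so (9) applies for $T_1\le t<T_2$.

Take any finite $t$ with $T_1<t\le T_2$. Since $F_{T_1}\le1$ and $F_{t-1}>\alpha^{\gamma_0}$, the first inequality in (9) gives
$$\sum_{i=T_1}^{t-1}\sqrt{F_i}\le C_4\gamma_0\log(1/\alpha)+1 .$$
The second then gives $\|z_t\|\lesssim\alpha^{4/5}\alpha^{-1/10}=\alpha^{7/10}$. For small $\alpha$ this is below $\alpha^{1/2}$, and $\theta_t\in\Omega$.

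The first inequality also shows that $F_t^{-1/2}$ increases by at least $1/(2C_4)$ in each step. Hence $\sqrt{F_t}\le2C_4/(t-T_1)$. So $T_2$ is finite, and $F_{T_2}\le\alpha^{\gamma_0}$. ∎

### C.5 Proof of Lemma 5.8

In both cases $d\ge r$, so the teacher is realizable and zero is a critical value.

Suppose $\theta_{T_2},\dots,\theta_t\in\Omega$. By Lemma 5.4 with $v=0$, this stretch has length at most $C\alpha^{\gamma}$. By (3), the next step has length at most $\sqrt{2\eta F_t}\lesssim\alpha^\gamma$. Hence
$$\|z_{t+1}\|\lesssim\alpha^{7/10}+\alpha^\gamma\lesssim\alpha^\gamma,$$
with a constant independent of $t$. For small $\alpha$, confinement gives $\theta_{t+1}\in\Omega$.

By induction all later iterates lie in $\Omega$, and the path has finite length. Its limit is a critical point with value at most $\alpha^{\gamma_0}$. There are finitely many critical values, so this value is zero for small $\alpha$. ∎

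## D Proofs of Theorems 3.3, 3.4, and 3.5

**Theorems 3.3 and 3.4.** Let $\xi=0$ and $\Omega'=\Omega\cap\{F\ge\varepsilon_1/2\}$. By Lemma 5.3, every critical point in $\Omega'\cap S$ has $\Delta\ne0$ and is a balanced saddle. We work on the event of Lemma 5.5.

The run is confined, by (1) in Theorem 3.3 and by hypothesis in Theorem 3.4. Since $\|z_{T_1}\|\le1$, it follows that $\theta_{T_1}\in\Omega$ and $F_{T_1}<\varepsilon_1/2$. Lemmas 5.7 and 5.8 now show that all iterates lie in $\Omega$, that they converge to a zero of $F$, and that
$$\sup_t\|z_t\|\lesssim\alpha^\gamma,\qquad\sqrt{F_{T_1+t}}\lesssim\frac1t+\alpha^\gamma\quad(t\ge1).$$
This proves statements 1 and 2.

Since $T_1\le T$ and $\|h-h^\star\|\le2\sqrt F$, Lemma 5.1 gives the coefficient bound of Theorem 3.4. For Theorem 3.3, take $\bar R=(1+R)/2<1$ and sum this bound over $j$.

**Theorem 3.5.** Let $\Omega'=\Omega\cap\{\|\Delta\|\ge\varepsilon\}$. Since $\varepsilon>C_0\|\xi\|$, Lemma 5.3 verifies the hypothesis of Lemma 5.5. The run is confined by (1). So on the event of that lemma, $\theta_{T_1}\in\Omega$ and $T=T_1$.

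At this iteration, $\|h-h^\star\|\le\varepsilon+\|\xi\|\le2\varepsilon$ and $\|z_T\|\le C\alpha^{4/5}$. Summing Lemma 5.1 over $j$ with $\bar R=(1+R)/2$ proves the claim with $C_1=2C_\star/(1-\bar R)$. ∎
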